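# Meta-learning nonparametric priors without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian decision-maker can learn its prior from past tasks. For continuous priors, existing guarantees either assume a parametric form or need exponentially many tasks in the dimension. We remove the exponential cost for a large nonparametric family: the output of an arbitrary $L$-Lipschitz generator $F:\mathbb R^m\to\mathbb R^d$, plus standard Gaussian noise, followed by an unknown linear map.

We prove that, given the linear map, such a prior is determined to total variation $\epsilon$ by moments of the generator of order $O(L^2\ell^3)$, where $\ell$ is logarithmic in $d$, $m$ and $1/\epsilon$. Consequently $(d+m)^{O(L^2\ell^3)}$ tasks suffice to learn it, and hence to match the Bayes-optimal policy and Thompson sampling with the true prior. We show that $d^{\Omega(L^2\ell)}$ tasks are necessary, so the sample complexity is quasi-polynomial and our exponent is optimal up to logarithmic factors. A bound of the same kind holds for every log-concave prior with a Gaussian component. Our guarantees hold when past tasks are observed directly, and also under bandit feedback.

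## 1 Introduction

Thompson sampling, the knowledge gradient and Bayes-optimal planning all take a prior as input. When an agent faces many related tasks, it is natural to estimate this prior from the tasks already seen. Simchowitz et al. [STK+21] justified this practice by showing that an estimate accurate in total variation is enough. They then gave estimators for Gaussian priors and for products of Beta distributions.

Task populations need not have either form. A user's tastes may depend nonlinearly on many hidden traits, and response curves may obey shape constraints. The sensitivity bounds of [STK+21] apply to such priors, but estimating them appears to require exponentially many tasks. This leads to the question we study:

> *Can a high-dimensional prior be learned well enough to act optimally, without a parametric model and without exponentially many tasks?*

### 1.1 Our Contributions

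We consider mean rewards of the form
$$\mu=A\,(F(z)+g),\qquad z\sim\mathcal N(0,I_m),\quad g\sim\mathcal N(0,I_d),$$
where the matrix $A$ and the $L$-Lipschitz function $F$ are unknown. A constant $F$ gives every nondegenerate Gaussian prior. A general $F$ gives a nonlinear factor model with random effects, or a variational autoencoder with an arbitrary Lipschitz decoder. We assume no architecture, sparsity or further smoothness, and $m$ may exceed $d$.

**Sensitivity in Terms of Moments.** Two generators whose input–output moments agree up to order $O(L^2\ell^3)$ define nearly the same prior (Theorem 3.2). The class of generators has metric entropy exponential in $m$, yet the class of priors has quasi-polynomial entropy. The main tool is a dimension-free lemma: under a Poincaré inequality with a small constant, posterior means are exponentially close to low-degree polynomials.

**Sample Complexity of Meta-Learning.** With $(d+m)^{O(L^2\ell^3)}$ tasks, plug-in algorithms match their oracle counterparts (Theorems 4.1 and 4.2). The deployment horizon enters only through the logarithm $\ell$, and the true prior need only be close to the family. A lower bound of $d^{\Omega(L^2\ell)}$ holds for every meta-learner, whether or not it estimates the prior (Theorem 3.4).

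**Log-Concave Priors.** The Lipschitz condition need only hold on typical inputs. This lets us treat an arbitrary log-concave vector plus Gaussian noise of comparable covariance (Theorem 4.3). Without the noise, log-concave density estimation has a sample complexity exponential in $d$ [KS16].

**The Length of Training Episodes.** For the general family we explore with episodes of length $\tilde O(d^{3/2})$, and length $\Omega(d)$ is necessary for estimation. If the non-Gaussian part is weak, episodes of logarithmic length suffice (Section 4.4).

Our results are statistical. The estimators are not computationally efficient.

### 1.2 Related Work

**Meta-Learning of Priors.** Kveton et al. [KKZ+21] and [STK+21] give guarantees for parametric families, and Kwon et al. [KECM22] treat priors with few atoms. Closest to our goal, Rimon, Tamar and Adler [RTA22] estimate a Hölder-continuous task density with a kernel estimator. They need $\epsilon^{-\Omega(d)}$ tasks, where $d$ can be replaced by the dimension of a subspace near which the tasks lie. Adusumilli, Gu and Tao [AGT26] study nonparametric empirical Bayes estimation from adaptively collected data.

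**Smoothed and Generative Density Estimation.** Gaussian smoothing yields nearly parametric rates in the sample size, with prefactors exponential in the dimension [GGNP20, SG20]. Rates for general smooth generators deteriorate with the latent dimension [SBD21]. For our family with $m\asymp d$, we know of no earlier bound that is subexponential in $d$.

**Polynomial Approximation and Diffusions.** Hermite approximation of smoothed functions is a standard learning tool [KOS08]. We compare distributions through the stochastic localization process [Eld13] and Girsanov's theorem, as in analyses of diffusion models [CCL+23]. Gatmiry, Kelner and Lee [GKL24] and Chen, Kontonis and Shah [CKS24] combine this comparison with piecewise polynomial approximation of scores to learn Gaussian mixtures. Their mixing measures have few components or are covered by few small balls, whereas ours may require exponentially many balls.

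## 2 Setting and Notation

**Bayesian Bandits.** We follow [STK+21]. There are $d$ arms. An episode draws $\mu\in\mathbb R^d$ from a prior $P$ and lasts $H$ steps. Pulling arm $a$ gives a conditionally independent reward with mean $\mu_a$. We write $R(P,\mathsf{alg})=\mathbb E\sum_{h\le H}\mu_{a_h}$.

A family of algorithms $\mathsf{alg}(P)$ is *$n$-Monte Carlo* if, after any history, the total variation between its action distributions under two priors is at most $n$ times that between the two posteriors. Thompson sampling ($\mathsf{TS}$) is $1$-Monte Carlo.

**Meta-Learning.** The learner meets $T$ independent tasks drawn from $P^\star$. In the *observed-task* model it sees each $\mu$, as in [RTA22]. In the *bandit* model it plays one training episode per task. It is then evaluated on a new task.

**Generative Priors.** Fix $1\le L\le B$, $1/B\le\sigma\le1$ and $\beta\ge0$.

**Definition 2.1.** The set $\Theta$ consists of the pairs $\theta=(A,F)$ such that:

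- $A\in\mathbb R^{d\times d}$ has singular values in $[\sigma,B]$;
- $F:\mathbb R^m\to\mathbb R^d$ is $B$-Lipschitz and $\|F(0)\|\le B$;
- the Jacobian satisfies $\mathbb P(\|\nabla F(z)\|>L)\le\beta$ in operator norm.

The prior $P_\theta$ is the law of $A(F(z)+g)$.

For an accuracy $\epsilon\in(0,1/3)$, put
$$\ell=\log(dmB/\epsilon).$$
We assume throughout that $\beta\le e^{-C_0\ell^2}$ for a large universal constant $C_0$. The main case is $\beta=0$, which says that $F$ is $L$-Lipschitz.

**From Total Variation to Reward.** The next lemma converts our bounds into reward guarantees. Its only effect is to place $H$ and $n$ inside the logarithm $\ell$.

**Lemma 2.2.** Let $n\ge1$. Suppose $\mathbb E\|\mu\|^2\le M^2$ under both $P$ and $P'$, and $\mathrm{TV}(P,P')\le\epsilon^2/(16nH^3M^2)$.

(a) A Bayes-optimal policy for $P'$ is $\epsilon$-optimal for $P$.

(b) Every $n$-Monte Carlo family satisfies $|R(P,\mathsf{alg}(P))-R(P,\mathsf{alg}(P'))|\le\epsilon$.

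*Proof.* We have $|\sum_h\mu_{a_h}|\le H\|\mu\|$. By Cauchy–Schwarz, two joint laws of $\mu$ and the trajectory at distance $\tau$ give rewards within $2HM\sqrt\tau$. For a fixed policy, $\tau\le\mathrm{TV}(P,P')$, and applying this twice gives (a). For (b), Proposition 3.4 of [STK+21] states that $\tau\le2nH\,\mathrm{TV}(P,P')$. ∎

If $\mu$ parametrizes a POMDP with rewards in $[0,1]$, the two losses are at most $2H\,\mathrm{TV}(P,P')$ and $2nH^2\,\mathrm{TV}(P,P')$, the latter by [STK+21, Theorem E.1]. Our observed-task results therefore apply to such POMDPs too.

**Further notation.** The letters $z,g,u,w$ denote standard Gaussian vectors, and $g$ is independent of everything else. We write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$ and $\mathsf N_t=\mathcal N(0,tI_d)$. The orthonormal Hermite polynomials are $h_\alpha$, indexed by multi-indices. For a polynomial $r$, $|r|_1$ is the sum of the absolute values of its coefficients. Universal constants $C,c$ may change from line to line.

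## 3 Moment Sensitivity of Generative Priors

We begin with a consequence for Thompson sampling.

**Corollary 3.1.** Let $\theta=(A,F)$ and $\theta'=(A,F')$ lie in $\Theta$ with $\beta=0$. Suppose $\mathbb E[F(z)^\alpha z^\gamma]=\mathbb E[F'(z)^\alpha z^\gamma]$ whenever $|\alpha|+|\gamma|\le CL^2\log^3(dmBH/\epsilon)$. Then
$$|R(P_\theta,\mathsf{TS}(P_\theta))-R(P_\theta,\mathsf{TS}(P_{\theta'}))|\le\epsilon.$$

This follows from Lemma 2.2 and Theorem 3.2 below, which also allows errors in the moments.

### 3.1 General Upper and Lower Bounds

Define the moment distance $\Delta_{j,k}$ by
$$\Delta_{j,k}(F,F')^2=\sum_{|\alpha|\le j}\ \sum_{|\gamma|\le k}\Big(\mathbb E\big[(F(z)^\alpha-F'(z)^\alpha)\,h_\gamma(z)\big]\Big)^2 .$$

**Theorem 3.2.** There are integers $j\le C\ell$ and $k\le CL^2\ell^3$ such that, for all $\theta=(A,F)$ and $\theta'=(A,F')$ in $\Theta$,
$$\Delta_{j,k}(F,F')\le e^{-C\ell^2}\quad\Longrightarrow\quad\mathrm{TV}(P_\theta,P_{\theta'})\le\epsilon .$$

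Discretizing the moments and the matrix gives a small cover (Appendix A).

**Corollary 3.3.** There is a finite $\Theta_\epsilon\subset\Theta$ with $\log|\Theta_\epsilon|\le(d+m)^{CL^2\ell^3}$ such that every $P_\theta$ is within total variation $\epsilon$ of some $P_{\theta'}$ with $\theta'\in\Theta_\epsilon$.

For the lower bound, consider a contextual problem with one step. The agent sees $\mu_1,\dots,\mu_{d-1}$, chooses a sign $b$, and receives $b\mu_d$.

**Theorem 3.4 (Lower Bound).** Let $d$ be large, $L\ge2$, $\epsilon\le1/d$ and $L^2\log(1/\epsilon)\le d^{1/4}$. Take any meta-learner that observes
$$T\le d^{\,L^2\log(1/\epsilon)/32}$$
tasks. There is an $L$-Lipschitz $F:\mathbb R^{d-1}\to\mathbb R^d$ with $F(0)=0$ such that, when $\mu=F(z)+g$, the learner's expected reward in this problem is at least $\epsilon$ below the Bayes-optimal reward.

The proof is in Appendix B.

### 3.2 Proof of Theorem 3.2

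The key step compares smoothed distributions under a Poincaré inequality. We allow a defect $\kappa$, which is zero when $\beta=0$.

A random vector $X\in\mathbb R^d$ is *$(\lambda,\kappa)$-Poincaré* if it has all moments and every smooth vector-valued $\phi$ with $\phi(X)\in L^2$ satisfies
$$\mathbb E\|\phi(X)-\mathbb E\phi(X)\|^2\le\lambda\,\mathbb E\|\nabla\phi(X)\|_{\mathrm F}^2+\kappa\,\big(\mathbb E\|\nabla\phi(X)\|_{\mathrm F}^4\big)^{1/2}.$$

**Proposition 3.5.** Let $D\ge1$ be an integer and let $M\ge1$. Let $X,X'$ be $(\lambda,\kappa)$-Poincaré with $\lambda\le\frac1{6(D+1)}$ and $\|X\|_{4D},\|X'\|_{4D}\le M$. Put $\eta=\max_{|\alpha|\le2D}|\mathbb EX^\alpha-\mathbb EX'^\alpha|$. Then
$$\mathrm{TV}(X+g,X'+g)\le M\sqrt d\,2^{-D/4}+(2dDM)^{CD}\big(\eta^{1/2}+\kappa^{1/4}\big).$$

The vector $X$ may have norm $\sqrt{\lambda d}\gg1$, so $X+g$ need not be close to any Gaussian. We first deduce the theorem. Revealing most of the latent vector makes the conditional Poincaré constant small. It also makes the conditional moments smooth functions of the revealed part.

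**Proof of Theorem 3.2.** Since $A$ is invertible, assume $A=I$. Let $D=\lceil C_1\ell\rceil$ and $j=2D$, and set
$$s^2=\frac1{6L^2(D+1)},\qquad\rho=\sqrt{1-s^2}.$$
Write $z=\rho u+sw$ with $u,w$ independent. For fixed $u$, let $X_u=F(\rho u+sw)$ and $X_u'=F'(\rho u+sw)$.

Call $u$ *good* if $\|u\|^2\le16m/\epsilon$ and if, given $u$, each of the events $\|\nabla F(z)\|>L$ and $\|\nabla F'(z)\|>L$ has probability at most $16\beta/\epsilon$. By Markov's inequality, $u$ is good with probability at least $1-\epsilon/4$.

Fix a good $u$. The Gaussian Poincaré inequality in $w$ gives
$$\mathbb E\|\phi(X_u)-\mathbb E\phi(X_u)\|^2\le s^2\,\mathbb E\big[\|\nabla F(z)\|^2\,\|\nabla\phi(X_u)\|_{\mathrm F}^2\big].$$
Split according to whether $\|\nabla F(z)\|\le L$ and apply Cauchy–Schwarz. This shows that $X_u$ is $(s^2L^2,\kappa)$-Poincaré with $\kappa=4B^2\sqrt{\beta/\epsilon}$. Moreover,
$$\|X_u\|_{4D}\le M:=B\big(1+4\sqrt{m/\epsilon}+\sqrt{m+4D}\big).$$
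The same holds for $X_u'$. Fix $C_1$ large enough that $M\sqrt d\,2^{-D/4}\le\epsilon/4$. Let $\eta(u)$ be the largest difference between moments of $X_u$ and $X_u'$ of order at most $2D$. Averaging Proposition 3.5 over $u$ gives
$$\mathrm{TV}(P_\theta,P_{\theta'})\le\frac\epsilon2+e^{O(\ell^2)}\Big(\big(\mathbb E\eta(u)^2\big)^{1/4}+\kappa^{1/4}\Big).\tag{3.1}$$

Since $\mathbb E[h_\gamma(z)\mid u]=\rho^{|\gamma|}h_\gamma(u)$,
$$\mathbb E_w[X_u^\alpha-X_u'^\alpha]=\sum_\gamma\rho^{|\gamma|}\,\mathbb E\big[(F(z)^\alpha-F'(z)^\alpha)h_\gamma(z)\big]\,h_\gamma(u).$$
There are at most $(d+1)^{2D}$ indices with $|\alpha|\le2D$. For each of them,
$$\|F(z)^\alpha\|_2\le\big(B+B\sqrt{m+4D}\big)^{2D}=e^{O(\ell^2)},\tag{3.2}$$
and likewise for $F'$. Parseval's identity therefore yields
$$\mathbb E\eta(u)^2\le\Delta_{j,k}(F,F')^2+e^{O(\ell^2)}e^{-ks^2}.$$
Take $k=\lceil C\ell^2/s^2\rceil=O(L^2\ell^3)$. When $C$ and $C_0$ are large enough, the second term of (3.1) is at most $\epsilon/2$. ∎

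**Proof of Proposition 3.5.** There are two steps. The first shows that a function of $X+g$ with no low-degree part is almost uncorrelated with every function of $X$.

**Lemma 3.6 (Low-Degree Lemma).** Let $X$ be $(\lambda,\kappa)$-Poincaré and let $Y=X+g$. Suppose that $\|r(Y)\|_4^2\le G\|r(Y)\|_2^2$ for all polynomials $r$ of degree at most $D$, and that $(\lambda+\kappa G)(D+1)\le1/3$. If $f(Y)\in L^4$ is orthogonal to all such $r(Y)$, then
$$\big\|\mathbb E[f(Y)\mid X]\big\|_2^2\le2^{-(D+1)}\|f(Y)\|_2^2+3(D+1)\kappa\,\|f(Y)\|_4^2 .$$

*Proof.* For $\varphi(Y)\in L^2$, define $c_\alpha(x)=\mathbb E[\varphi(x+g)h_\alpha(g)]$. Some $x_0$ has $\varphi(x_0+g)\in L^2$, so these functions are finite and smooth on $\mathbb R^d$. They satisfy $\partial_ic_\alpha=\sqrt{\alpha_i+1}\,c_{\alpha+e_i}$. Put
$$a_j(\varphi)=\sum_{|\alpha|\le j}\big(\mathbb Ec_\alpha(X)\big)^2,\qquad b_j(\varphi)=\sum_{|\alpha|\le j}\mathbb E\big[c_\alpha(X)^2\big].$$
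By Parseval, $\sum_\alpha c_\alpha(X)^2=\mathbb E[\varphi(Y)^2\mid X]$. The Jacobian of $(c_\alpha)_{|\alpha|\le j}$ has squared Frobenius norm $\sum_{|\alpha|\le j+1}|\alpha|c_\alpha^2$. The Poincaré property thus gives
$$b_j(\varphi)-a_j(\varphi)\le(j+1)\big(\lambda\,b_{j+1}(\varphi)+\kappa\|\varphi(Y)\|_4^2\big).\tag{3.3}$$

From now on $c_\alpha,a_j,b_j$ refer to $f$. We claim that orthogonality forces $a_j\le b_j/3$ for every $j\le D$. Define
$$f_j=\sum_{|\alpha|\le j}c_\alpha(X)h_\alpha(g),\qquad q(g)=\mathbb E[f_j\mid g].$$
Then $q$ is a polynomial of degree at most $j$, with $\|q(g)\|_2^2=a_j$ and $\|f_j-q(g)\|_2^2=b_j-a_j$.

The map $r\mapsto\mathbb Er(X+\cdot)$ preserves the top-degree part of a polynomial, so it is invertible on polynomials of degree at most $j$. Choose $r$ with $\mathbb Er(X+\cdot)=q$, and let $Z=r(Y)-q(g)$. Then $\mathbb E[Z\mid g]=0$. Applying (3.3) to $r$,
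$$\|Z\|_2^2=b_j(r)-a_j(r)\le\tfrac13\|r(Y)\|_2^2=\tfrac13\big(\|Z\|_2^2+a_j\big).$$
Hence $\|Z\|_2^2\le a_j/2$.

For fixed $X$, the polynomial $r(X+g)$ has degree at most $j$ in $g$. Therefore
$$0=\mathbb E[f(Y)r(Y)]=\mathbb E[f_j\,r(Y)]=a_j+\mathbb E\big[(f_j-q(g))Z\big].$$
Cauchy–Schwarz gives $a_j^2\le(b_j-a_j)a_j/2$, which proves the claim.

Combining the claim with (3.3) for $f$, we get
$$b_j\le\tfrac12b_{j+1}+\tfrac32(D+1)\kappa\|f(Y)\|_4^2\qquad(0\le j\le D).$$
Iterate, using $b_0=\|\mathbb E[f(Y)\mid X]\|_2^2$ and $b_{D+1}\le\|f(Y)\|_2^2$. ∎

The second step shows that $X+g$ and $X'+g$ are both close to the output of a single diffusion. Let $\Gamma$ denote quantities of the form $(2dDM)^{CD}$. By Lemma A.1 we may take $G=\Gamma$. We may also assume $\kappa G\le\frac1{6(D+1)}$, since otherwise the claimed bound exceeds one.

Fix $t\in(0,1]$, and let $Y_t=\sqrt t\,X+g$ and $m_t(Y_t)=\mathbb E[X\mid Y_t]$. Let $q_t$ minimize
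$$\mathcal L(q)=\mathbb E\|X-q(Y_t)\|^2$$
over polynomial maps of degree at most $D$. Primes denote the same objects for $X'$.

Let $f$ be the $i$th coordinate of $m_t-q_t$. It is orthogonal to polynomials of degree at most $D$, with $\|f(Y_t)\|_2\le M$ and $\|f(Y_t)\|_4\le\Gamma$. Also,
$$\|f(Y_t)\|_2^2=\mathbb E\big[X_i\,\mathbb E[f(Y_t)\mid X]\big].$$
Apply Cauchy–Schwarz and Lemma 3.6 to $\sqrt t\,X$, and sum over $i$:
$$\mathcal L(q_t)-\mathcal L(m_t)=\mathbb E\|(m_t-q_t)(Y_t)\|^2\le e_0:=dM^22^{-D/2}+\Gamma\sqrt\kappa.\tag{3.4}$$
The same bound holds for $X'$.

For $q\in\{q_t,q_t'\}$, the function $x\mapsto\mathbb E\|x-q(\sqrt t\,x+g)\|^2$ is a polynomial of degree at most $2D$. Its coefficient norm is at most $\Gamma$ by Lemma A.1. Hence $|\mathcal L(q)-\mathcal L'(q)|\le\Gamma\eta$. Since $\mathcal L(q_t)\le\mathcal L(q_t')$, we get $\mathcal L'(q_t)\le\mathcal L'(q_t')+2\Gamma\eta$, and so
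$$\mathbb E\|(m_t'-q_t)(Y_t')\|^2\le e_0+2\Gamma\eta.\tag{3.5}$$

Let $\mathbb P$ be the law of $\xi_t=tX+W_t$ on $[0,1]$, where $W$ is a Brownian motion. In its own filtration, $\xi$ has drift $m_t(\xi_t/\sqrt t)$. Let $\mathbb Q$ be the law of the diffusion with a bounded measurable drift $v_t(\xi_t/\sqrt t)$. Girsanov's theorem [LS01, Chapter 7] gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac12\int_0^1\mathbb E\|(m_t-v_t)(Y_t)\|^2\,dt,$$
and likewise for $\mathbb P'$.

Take $v_t$ to be $q_t$ projected onto a centered ball, apply Pinsker's inequality to both divergences, and let the radius tend to infinity. By dominated convergence, (3.4) and (3.5),
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\tfrac12\sqrt{e_0}+\tfrac12\sqrt{e_0+2\Gamma\eta}\le\sqrt{e_0}+\sqrt{\Gamma\eta}.$$
Since $\xi_1$ has the law of $X+g$, the proposition follows. ∎

## 4 Meta-learning

We now turn the cover into estimators, with failure probability $\delta\in(0,1/2)$. By Lemma 2.2, each guarantee below implies that plug-in Bayes-optimal and $n$-Monte Carlo algorithms match their oracle versions.

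### 4.1 Observed Tasks

**Theorem 4.1.** Let $P^\star$ be any distribution on $\mathbb R^d$. Given $T\ge(d+m)^{CL^2\ell^3}\log(1/\delta)$ observed tasks, there is an estimator $\hat\theta\in\Theta$ such that, with probability at least $1-\delta$,
$$\mathrm{TV}(P^\star,P_{\hat\theta})\le3\inf_{\theta\in\Theta}\mathrm{TV}(P^\star,P_\theta)+\epsilon .$$

*Proof.* Among $N$ candidate densities, Yatracos's minimum-distance estimator has error at most three times the best error plus $C\sqrt{\log(N/\delta)/T}$, with probability at least $1-\delta$ [DL01, Chapter 6]. Apply it to $\Theta_{\epsilon/6}$. The factor $\epsilon^{-2}$ is absorbed into the exponent. ∎

**Remark 1 (Comparison to [RTA22]).** Take $L=O(1)$, and let $m$, $B$ and $1/\epsilon$ be polynomial in $d$. Theorem 4.1 uses $\exp(O(\log^4d))$ tasks. Bounds that rely only on smoothness of the density use $\exp(\Omega(d))$.

### 4.2 Bandit Feedback

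Let rewards be Gaussian with unit variance. In each training episode we pull every arm $O(\sqrt d\,\sigma^{-2}\log(1/\epsilon))$ times.

**Theorem 4.2.** Suppose $P^\star$ is the convolution of some distribution with $\mathsf N_{\sigma^2}$, and $\inf_\theta\mathrm{TV}(P^\star,P_\theta)\le\epsilon^2/200$. Both conditions hold if $P^\star=P_\theta$ for some $\theta\in\Theta$. Then $T\ge(d+m)^{CL^2\ell^3}\log(1/\delta)$ episodes of length $O(d^{3/2}\sigma^{-2}\log(1/\epsilon))$ suffice to find $\hat\theta$ with $\mathrm{TV}(P^\star,P_{\hat\theta})\le\epsilon$, with probability at least $1-\delta$.

The proof is in Appendix C.

**Remark 2 (Priors with no Gaussian component).** Reward noise can supply the smoothing. Suppose $\mu=F(z)$ with $F$ $L$-Lipschitz, and each arm may be pulled at most $r$ times per episode. The $d\times r$ table of rewards is a fixed randomization of its row averages $r^{-1/2}(\sqrt rF(z)+g)$. Their law belongs to our family, with Lipschitz constant $\sqrt rL$. Theorem 4.1 therefore learns the trajectory laws of all such policies from $(d+m)^{O(rL^2\ell^3)}$ episodes of length $rd$.

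### 4.3 Log-Concave Priors

Log-concave laws include Gaussians conditioned on arbitrary convex constraints, such as monotonicity or concavity of the rewards across arms.

**Theorem 4.3.** Let $P^\star$ be the law of $X+\Psi^{1/2}g$, where $X$ is log-concave and
$$\|\mathbb EX\|\le B,\qquad\sigma^2I\preceq\Psi\preceq B^2I,\qquad\mathrm{Cov}(X)\preceq\lambda\Psi,\qquad1\le\lambda\le B.$$
Both $\Psi$ and the law of $X$ are unknown. Let $\ell=\log(dB/\epsilon)$. Then $(2d)^{C\lambda\ell^5}\log(1/\delta)$ observed tasks suffice to estimate $P^\star$ to total variation $\epsilon$ with probability at least $1-\delta$. So do that many bandit episodes of the kind used in Theorem 4.2.

Appendix D constructs the required generator.

### 4.4 Short Episodes

The Gaussian estimator of [STK+21] uses two steps per episode. A logarithmic number of steps handles all priors whose non-Gaussian part has a small Poincaré constant.

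**Theorem 4.4.** Let $\ell=\log(dB/\epsilon)$. Suppose $\mu=X+g$, where $X$ is $(c/\ell,0)$-Poincaré and $\|\mathbb EX\|\le B$. Suppose rewards have conditional variance at most one. Then $e^{C\ell^2}\log(1/\delta)$ episodes of length $O(\ell)$ suffice to estimate the prior to total variation $\epsilon$, with probability at least $1-\delta$.

This cannot be extended to all Lipschitz generators. The next result also shows why Theorem 3.2 must involve the latent vector: low-order moments of $\mu$ alone do not determine the prior.

**Proposition 4.5.** There are constants $L$ and $c>0$ such that, for infinitely many $d$, two priors with $A=I$ and $L$-Lipschitz generators are at total variation at least $1/2$ and agree on every set of at most $cd$ coordinates. No number of episodes of length at most $cd$ can distinguish them.

The proofs are in Appendices C and B, respectively.

## 5 Discussion

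Once a prior has a Gaussian component, the exponent in the cost of learning it is governed by the squared Lipschitz constant of its generator, up to logarithms of the dimension. Theorem 3.4 shows that this dependence cannot be removed.

Three questions remain. First, the exponent lies between $L^2\ell$ and $L^2\ell^3$, and we do not know its exact order. Second, our estimator searches a cover, and it would be useful to know which subfamilies admit comparably fast algorithms. Third, Proposition 3.5 needs only a Poincaré inequality, whereas our treatment of large constants uses a Gaussian latent vector. We do not know whether every prior with bounded Poincaré constant can be learned from quasi-polynomially many samples after smoothing.

## A Polynomial Estimates and Covering

**Lemma A.1.** Let $\|X\|_{4D}\le M$ with $M\ge1$, let $Y=X+g$, and let $\Gamma=(2dDM)^{CD}$.

(a) If $r$ has degree at most $D$, then $|r|_1\le\Gamma\|r(Y)\|_2$ and $\|r(Y)\|_4\le\Gamma\|r(Y)\|_2$.

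(b) If $r$ has degree at most $2D$ and $t\in[0,1]$, then $x\mapsto\mathbb Er(\sqrt t\,x+g)$ has coefficient norm at most $\Gamma|r|_1$.

*Proof.* Since $\mathbb P(\|X\|\le2M)\ge1/2$, some $x_0$ with $\|x_0\|\le2M$ has $\mathbb Er(x_0+g)^2\le2\|r(Y)\|_2^2$. Thus $r(y)=\sum_{|\alpha|\le D}r_\alpha h_\alpha(y-x_0)$ with $|r_\alpha|\le\sqrt2\|r(Y)\|_2$. There are at most $(d+1)^D$ terms. Each $h_\alpha$ has $|h_\alpha|_1\le D^D$, and translation by $x_0$ multiplies this by at most $(1+2M)^D$. This proves the first bound.

The second bound follows because $\|Y^\alpha\|_4\le(M+2\sqrt D)^D$ by Hölder's inequality. For (b), each monomial is mapped to a polynomial of coefficient norm at most $\mathbb E(1+|g_1|)^{2D}\le(CD)^D$. ∎

**Proof of Corollary 3.3.** Apply Theorem 3.2 at accuracy $\epsilon/2$. It involves $N\le(d+1)^j(m+1)^k$ moments, each bounded by $e^{O(\ell^2)}$ by (3.2). Partition their range into cubes of side $e^{-C\ell^2}/\sqrt N$, and keep one generator from each occupied cube. The logarithm of the number kept is $O(N(\ell^2+\log N))$.

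For the matrices, suppose $\|A-A'\|_{\mathrm F}\le\tau\le1/(4B)$. Then $Q=A^{-1}A'$ satisfies $\|Q-I\|_{\mathrm F}\le B\tau$, and the formula for Gaussian divergences gives
$$\mathrm{KL}\big(\mathcal N(Qx,QQ^\top)\,\|\,\mathcal N(x,I)\big)\le B^2\tau^2\big(2+\|x\|^2/2\big).$$
Apply Pinsker's inequality and average over $x=F(z)$:
$$\mathrm{TV}(P_{(A,F)},P_{(A',F)})\le B\tau(1+B+B\sqrt m).$$
A net of $e^{O(d^2\ell)}$ admissible matrices makes this at most $\epsilon/2$. Take the product of the two sets. ∎

## B Lower Bounds

### B.1 Proof of Theorem 3.4

**Construction.** Let $m=d-1$, $k=\lfloor L^2\log(1/\epsilon)/8\rfloor$, $N=\binom mk$ and $a=1/(9k^2)$. For large $d$ we have $2k^2\le m$ and $T\le d^{k/2}\le N$.

Draw independent uniform signs $s_S$, one for each $k$-subset $S\subset[m]$. Let $\Pi$ be the projection onto the ball of radius $r=\sqrt{m(1+1/k)}$. With $z_S=\prod_{i\in S}z_i$, define
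$$\psi_s(z)=N^{-1/2}\sum_Ss_Sz_S,\qquad F_s(z)=\big(\tfrac L2z,\ a\,\psi_s(\Pi z)\big).$$

**The generator is usually Lipschitz.** On the ball, Maclaurin's inequality gives $N^{-1}\sum_Sz_S^2\le(\|z\|^2/m)^k\le e$. Take an $r/(2k)$-net of the ball with at most $(5k)^m$ points. By Hoeffding's inequality, with probability at least $1-2\cdot5^{-m}$, we have $|\psi_s|\le t:=\sqrt{4em\log(5k)}$ on the net.

Kellogg's inequality [Kel28] says that a homogeneous polynomial of degree $k$ satisfies $\sup\|\nabla\psi\|\le(k/r)\sup|\psi|$ on this ball. Hence $\sup|\psi_s|\le2t$ and $\sup\|\nabla\psi_s\|\le2kt/r\le9k^2$. On this event, $F_s$ has Lipschitz constant at most $\sqrt{L^2/4+1}\le L$.

**The projection is negligible.** We have $\mathbb E\psi_s(z)^2=1$ and $\mathbb P(\|z\|>r)\le e^{-m/(8k^2)}$. By homogeneity and Cauchy–Schwarz,
$$\mathbb E|\psi_s(z)-\psi_s(\Pi z)|\le\zeta:=e^{-m/(16k^2)}.$$

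**The oracle.** The normalized context $v=(\mu_1,\dots,\mu_m)/\sqrt{1+L^2/4}$ is standard Gaussian. With $\rho^2=L^2/(L^2+4)$, multilinearity gives $\mathbb E[\psi_s(z)\mid v]=\rho^k\psi_s(v)$.

Let $S,S'$ be independent uniform $k$-subsets. Averaging over $s$ and $v$, and comparing sampling without and with replacement,
$$\mathbb E\psi_s(v)^4\le3\,\mathbb E\,3^{|S\cap S'|}\le3(1+2k/m)^k\le9 .$$
Hölder's inequality gives $\mathbb E|\psi_s(v)|\ge1/3$. Playing the sign of $\psi_s(v)$ therefore earns at least $a(\rho^k/3-\zeta)$ on average over $s$.

**The learner.** Even if its latent vector is revealed, a task depends on $s$ only through a unit-variance Gaussian with mean $a\psi_s(\Pi z)$. Thus $I(s;\text{data})\le Ta^2/2$. Let $\bar s=\mathbb E[s\mid\text{data}]$. Independence of the signs and Pinsker's inequality give $\mathbb E\|\bar s\|^2\le Ta^2$. The learner's average reward is at most
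$$a\big(\rho^k\,\mathbb E|\psi_{\bar s}(v)|+\zeta\big)\le a\big(\rho^ka\sqrt{T/N}+\zeta\big)\le a(\rho^k/9+\zeta).$$

**Conclusion.** For every $s$, the reward gap is at most $2a$. Hence some $L$-Lipschitz $F_s$ has gap at least
$$a\big(\tfrac29\rho^k-2\zeta-4\cdot5^{-m}\big).$$
Our assumptions give $\rho^k\ge e^{-2k/L^2}\ge\epsilon^{1/4}\ge e^{-d^{1/4}}$, as well as $\zeta\le e^{-\sqrt d}$ and $a\ge7/\sqrt d\ge7\sqrt\epsilon$. For large $d$ the gap is at least $a\epsilon^{1/4}/7\ge\epsilon$. ∎

### B.2 Proof of Proposition 4.5

Gallager's codes [Gal63] provide constants $b$ and $c>0$ with the following property. For infinitely many $d$, there is a binary $(d/2)\times d$ matrix with at most $b$ ones in each row and column, in which any $cd$ columns are linearly independent over $\mathbb F_2$.

Let $S_a$ be the support of column $a$. For a large constant $\Lambda$, let $\tau(x)$ be $\Lambda x$ clipped to $[-1,1]$. For $s\in\{\pm1\}^d$, define
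$$F_s(z)_a=\Lambda\,s_a\prod_{i\in S_a}\tau(z_i).$$
This map is $b\Lambda^2$-Lipschitz.

The vector $(\prod_{i\in S_a}\operatorname{sign}z_i)_a$ is independent of $(|z_i|)_i$. It is uniform on a multiplicative group $\mathcal C\subset\{\pm1\}^d$ of size at most $2^{d/2}$, and any $cd$ of its coordinates are independent uniform signs. So the law of any $cd$ coordinates of $F_s(z)+g$ does not depend on $s$. The likelihood of a trajectory involves only the arms pulled, so the law of a short episode does not depend on $s$ either.

A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. Hence some $s$ is farther than $d/10$ from $\mathcal C$. For large $\Lambda$, each $\operatorname{sign}\mu_a$ differs from $\operatorname{sign}F_s(z)_a$ with probability at most $0.01$. By Markov's inequality, the sign vector of $\mu$ lies within $d/20$ of the coset $s\mathcal C$ with probability at least $0.8$. The same holds for the all-ones vector and $\mathcal C$. These two events are disjoint, so the priors are at distance at least $0.6$. ∎

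## C Estimation from Bandit Feedback

**Lemma C.1 (Removing a small amount of noise).** Let $P=Q*\mathsf N_{\sigma^2}$ and $P'=Q'*\mathsf N_{\sigma^2}$. For every integer $j\ge1$ and every $0<h\le\sigma^2/(4j\sqrt d)$,
$$\mathrm{TV}(P,P')\le2^j\,\mathrm{TV}(P*\mathsf N_h,P'*\mathsf N_h)+2^{1-j}.$$

*Proof.* Rescale so that $\sigma=1$. The density $\varphi_t$ of $\mathsf N_t$ extends analytically to $\operatorname{Re}t>0$, with $\|\varphi_t\|_{L^1}=(|t|/\operatorname{Re}t)^{d/2}$. This norm is at most $e^{1/4}$ within distance $1/(2\sqrt d)$ of $[1,\infty)$. Cauchy's estimate gives $\|\partial_t^j\varphi_t\|_{L^1}\le2\,j!\,(2\sqrt d)^j$ for $t\ge1$. Hence
$$\Big\|\sum_{i=0}^j(-1)^i\binom ji\varphi_{1+ih}\Big\|_{L^1}\le2\,j!\,(2h\sqrt d)^j\le2^{1-j}.$$
Convolve with $Q-Q'$ and isolate the term $i=0$. By data processing, each of the other distances is at most the one for $i=1$. ∎

**Proof of Theorem 4.2.** Let $j=\lceil\log_2(4/\epsilon)\rceil$, and pull each arm $r=\lceil4j\sqrt d/\sigma^2\rceil$ times. The vectors of average rewards are independent samples from $P^\star*\mathsf N_{1/r}$.

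Put $\epsilon_1=\epsilon^2/200$, and apply the minimum-distance estimator to $\{P_\theta*\mathsf N_{1/r}:\theta\in\Theta_{\epsilon_1}\}$. With probability at least $1-\delta$, its error is at most $7\epsilon_1\le\epsilon^2/16$. Since $AA^\top\succeq\sigma^2I$, every $P_\theta$ is a convolution with $\mathsf N_{\sigma^2}$. Lemma C.1 gives
$$\mathrm{TV}(P^\star,P_{\hat\theta})\le\frac8\epsilon\cdot\frac{\epsilon^2}{16}+\frac\epsilon2=\epsilon.\qquad∎$$

**Proof of Theorem 4.4.** A Poincaré inequality implies exponential concentration [GM83], so $\|X\|_{4D}\le M:=B+\sqrt d+CD$. Choose $D=O(\ell)$ with $M\sqrt d\,2^{-D/4}\le\epsilon/2$, and then $c$ small enough for Proposition 3.5 to apply.

We have $\mathbb EX^\alpha=\sqrt{\alpha!}\,\mathbb Eh_\alpha(\mu)$, and $|\sqrt{\alpha!}\,h_\alpha|_1\le(2D)^{2D}$ for $|\alpha|\le2D$. So there is $\eta=e^{-O(\ell^2)}$ with the following property: two priors in the class whose moments $\mathbb E\mu^\alpha$ agree within $2\eta$ for $|\alpha|\le2D$ are at distance at most $\epsilon$.

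To estimate $\mathbb E\mu^\alpha$, pull each arm $a$ exactly $\alpha_a$ times and multiply the rewards. The product is unbiased and has second moment $e^{O(\ell^2)}$. There are $e^{O(\ell^2)}$ moments, so median-of-means estimates all of them within $\eta$ from $e^{O(\ell^2)}\log(1/\delta)$ episodes. Output any prior in the class whose moments are within $\eta$ of the estimates. ∎

## D Generators for Log-Concave Priors

We show that $P^\star$ in Theorem 4.3 is within $\epsilon$ of a prior satisfying Definition 2.1, with $m=d$, $L=O(\sqrt\lambda\,\ell)$, and $B$ replaced by a polynomial in $dB/\epsilon$. Applying this at accuracy $\epsilon^2/200$ and invoking Theorems 4.1 and 4.2 proves Theorem 4.3. The generator is the reverse heat flow of [KM12]. Bounding a transport map on typical inputs through stochastic localization follows [MS24].

Write $\Psi^{-1/2}X=\nu+QU$, where $\|\nu\|\le B^2$, $\|Q\|\le\sqrt\lambda$, and $U\in\mathbb R^d$ is log-concave with mean zero and identity covariance. If $X$ is degenerate, pad $U$ with independent Gaussian coordinates. Let $p_v$ be the density of $U+\sqrt v\,g$, and let $C_v(y)=\mathrm{Cov}(U\mid U+\sqrt v\,g=y)$. Since $p_v$ is log-concave,
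$$-v^{-1}I\preceq\nabla^2\log p_v=-v^{-1}I+v^{-2}C_v\preceq0.\tag{D.1}$$
We use the covariance estimate of Klartag and Lehec [KL22], combined with the isoperimetric bound of [Kla23]:
$$\mathbb P_{y\sim p_v}\big(\|C_v(y)\|>2\big)\le e^{-v/C}\qquad\text{for }v\ge C\log^2(2d).\tag{D.2}$$

**The generator.** Set $V=d/\epsilon$ and $v_0=\epsilon^2/(\lambda d)$. Starting from $y_V=\sqrt V\,z$, solve
$$\dot y_v=-\tfrac12\nabla\log p_v(y_v)$$
backward to $v_0$. The vector field is Lipschitz by (D.1). By the heat equation, its flow carries $p_V$ to $p_v$. Define $F(z)=\nu+Qy_{v_0}$ and $A=\Psi^{1/2}$.

**Accuracy.** Jensen's inequality gives $p_V\ge e^{-d/(2V)}\varphi_V$. Hence $y_v$ has density at most $e^{\epsilon/2}p_v\le2p_v$, and its law is within total variation $\epsilon/2$ of $p_v$. After unit Gaussian noise is added, replacing a draw from $p_{v_0}$ by $U$ costs at most $\sqrt{\lambda v_0d}/2=\epsilon/2$. Thus $\mathrm{TV}(P_{(A,F)},P^\star)\le\epsilon$.

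**The Jacobian.** Grönwall's inequality gives
$$\|\nabla F(z)\|\le\sqrt{\lambda V}\exp\Big(\frac12\int_{v_0}^V\lambda_{\max}\big(\nabla^2\log p_v(y_v)\big)\,dv\Big).$$
The integrand is nonpositive, so $F$ is $\sqrt{\lambda V}$-Lipschitz. Together with $\mathbb E\|y_{v_0}\|\le2\sqrt{2d}$, this bounds $\|F(0)\|$ by a polynomial in $dB/\epsilon$.

Let $v_1=C_2\ell^2$. If $v_1\ge V$, the global Lipschitz bound suffices. Otherwise, define
$$Z=\int_{v_1}^V\mathbf 1\{\|C_v(y_v)\|>2\}\,\frac{dv}v .$$
Discard the range $v<v_1$ in the integral above and use $\|C_v\|\le v$ from (D.1). This gives
$$\|\nabla F(z)\|\le\sqrt{\lambda v_1}\,\exp(1/v_1+Z/2).$$
By (D.2) and the density bound, $\mathbb P(Z>1)\le\mathbb EZ\le2e^{-v_1/C}\log V$. For $C_2$ large enough, this meets the requirement on $\beta$, with $L=e^{3/2}\sqrt{\lambda v_1}=O(\sqrt\lambda\,\ell)$. ∎
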